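\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\BEC}{\mathtt{BEC}}
\newcommand{\BSC}{\mathtt{BSC}}

\begin{document}

\title{A Counting Proof of the Decentralized Guesswork Exponents for the BEC and the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of agents try to guess one uniformly random binary string, each from its own independently corrupted copy. Salamatian, Beirami, Cohen and M\'edard determined the exponential growth rate of the positive moments of the time until some agent succeeds. Their main case is the binary erasure channel (BEC), where the guessing times of the agents are dependent. We give a short proof of this theorem, for any number of agents and any positive moment. The upper bound replaces a minimum by a geometric mean, and the lower bound is a union bound on a single event. The bounds hold at every string length and differ by a polynomial factor, and the lower bound allows the agents to plan their lists jointly. The same two steps give the exponent for the binary symmetric channel (BSC).
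\end{abstract}

\section{Introduction}

A system is protected by a password $X^n$, chosen uniformly from $\{0,1\}^n$. An attacker submits candidates one at a time, and the number submitted up to and including the correct one is called the guesswork. Suppose that there are $m$ attackers, or agents, and that each has seen the password through its own independent use of a noisy channel. In a \emph{centralized} attack the agents pool what they have seen and work through one list. In a \emph{decentralized} attack each works through a list based on its own observation, and the cost is the smallest of the $m$ guessworks.

This model is due to Salamatian, Beirami, Cohen and M\'edard~\cite{SBCM}. Their main theorem \cite[Thm.~2]{SBCM} states that, when bits are erased with probability $\epsilon$, the $\alpha$-th moment of the decentralized cost has exponent
\begin{equation}\label{eq:intro}
\sup_{\lambda\in[0,1]}\big(\alpha\lambda-mD(\lambda\|\epsilon)\big)
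\end{equation}
for every fixed $m\ge1$ and $\alpha>0$. The obstacle is dependence. Two agents are typically missing some of the same bits, so a wrong guess by one changes the prospects of the other. We show that this dependence never has to be examined.

\noindent\textbf{Related Work:} The study of guesswork began with Massey~\cite{Massey}, and Ar{\i}kan~\cite{Arikan} expressed the growth of its moments through R\'enyi entropy. A single agent facing erasures was treated by large deviations in~\cite{Wireless}. The minimum of several \emph{independent} guessworks was analyzed, also by large deviations, in~\cite{Multi} and, with side information, in~\cite{Li}. There the exponent is $m$ times the single-agent exponent of order $\alpha/m$ \cite[Cor.~4.2]{Li}. Formula~\eqref{eq:intro} has the same shape, but the independence hypothesis is not available for it. The minimum of two guessworks for a common secret appears in the storage problem of~\cite{BHL}. Tail exponents for one agent were recently derived by type counting in~\cite{GMT}.

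The closest works are~\cite{SBCM} and its journal version~\cite{SHBCM}. The proof of~\eqref{eq:intro} in~\cite{SBCM} is sketched for $m=2$. Its upper bound uses the method of types. Its lower bound lets an oracle reveal the common erasures, constructs the best pair of lists, and controls the effect of one agent's failures on the other's posterior. The journal version gives a formula for general memoryless channels \cite[Thm.~3]{SHBCM}, by estimating the rank of a string from its conditional type; the answer is a nested constrained optimization. It also shows, separately, that joint planning of the lists does not change the exponent for the BEC or the BSC.

\noindent\textbf{Main Contribution:} We prove~\eqref{eq:intro} for all $m\ge1$, $\alpha>0$ and $\epsilon\in[0,1]$, including the extension to jointly planned lists (Theorem~\ref{thm:bec}). For the lower bound, we look only at the event that every agent has exactly $k$ erasures. On this event one guess succeeds with probability at most $2^{-k}$, so the agents need about $2^k/m$ rounds, however their lists are related. For the upper bound, the smallest number of erasures is at most the average number, and the expectation then factors. Both bounds lead to the same binomial sum.

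The complete proof consists of identity~\eqref{eq:var}, Lemma~\ref{lem:count}, and two paragraphs in Section~\ref{sec:becd}. It needs no oracle, no construction of optimal joint lists, no estimates for type classes and no large deviation principle. It does not use the single-agent theorem either, which it recovers as the case $m=1$. The exponents are those of~\cite{SBCM,SHBCM} and the tools are standard; the contribution is the shorter argument.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:bec} treats the BEC, and Section~\ref{sec:bsc} applies the same argument to the BSC. For completeness, we also derive the centralized exponents of~\cite{SBCM} from Ar{\i}kan's theorem. We then check that two centralized agents beat any fixed number of decentralized ones when $0<\alpha\le1$ and the channel is neither noiseless nor useless.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

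We write $\log$ for the logarithm to base $2$. The binary entropy is $H(p)$, and the binary R\'enyi entropy of order $\beta\in(0,1)$ is
\[
H_\beta(p)=\frac{1}{1-\beta}\log\big(p^\beta+(1-p)^\beta\big).
\]
The binary divergence, with the usual conventions at the endpoints, is
\[
D(\lambda\|p)=\lambda\log\frac{\lambda}{p}+(1-\lambda)\log\frac{1-\lambda}{1-p}.
\]
For $p\in[0,1]$ and real $s$, we have the standard identity
\begin{equation}\label{eq:var}
\sup_{\lambda\in[0,1]}\big(s\lambda-D(\lambda\|p)\big)=\log(1-p+p2^s).
\end{equation}
Indeed, if $0<p<1$, the function being maximized equals $\log(1-p+p2^s)-D(\lambda\|q)$ with $q=p2^s/(1-p+p2^s)$, and is largest at $\lambda=q$. If $p\in\{0,1\}$, both sides equal $sp$.

\subsection{Background on Noise and Erasures}

Throughout, $X^n$ is uniform on $\{0,1\}^n$. Agent $i$ has a noise pattern $Z^n_{(i)}\in\{0,1\}^n$, and $X^n,Z^n_{(1)},\dots,Z^n_{(m)}$ are mutually independent. Let $K_i$ be the number of ones in $Z^n_{(i)}$.

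\noindent\textbf{BEC:} The noise bits are i.i.d.\ Bernoulli$(\epsilon)$, with $0\le\epsilon\le1$. The observation $Y^n_{(i)}$ is $X^n$ with an erasure wherever $Z^n_{(i)}$ has a one.

\noindent\textbf{BSC:} The noise bits are i.i.d.\ Bernoulli$(\delta)$, with $0\le\delta\le1/2$, and $Y^n_{(i)}=X^n\oplus Z^n_{(i)}$.

A \emph{list} assigns to each observation $y$ a bijection $G(\cdot|y)$ from $\{0,1\}^n$ to $\{1,\dots,2^n\}$, which gives the order of the guesses. It is \emph{sorted} if strings are tried in nonincreasing order of posterior probability. Ties may be broken in any way, and differently by different agents.

\subsection{Setting}

Fix an integer $m\ge1$ and a real $\alpha>0$. As in the theorems of~\cite{SBCM}, exponents are not divided by $\alpha$.

\noindent\textbf{Decentralized Mechanism:} Agent $i$ uses a list $G_i(\cdot|\cdot)$. Put $G_i=G_i(X^n|Y^n_{(i)})$ and $G_{\min}=\min_iG_i$. For a channel $W$ and sorted lists, the exponent is
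\[
E^{(d)}_\alpha(W^m)=\lim_{n\to\infty}\frac1n\log\E[G_{\min}^\alpha].
\]
Our bounds show that this limit exists and does not depend on the tie-breaking.

\noindent\textbf{Centralized Mechanism:} One list is sorted according to all $m$ observations, and $E^{(c)}_\alpha(W^m)$ is the corresponding limit for its guesswork. Ar{\i}kan's theorem for i.i.d.\ pairs on finite alphabets \cite[Prop.~5]{Arikan} gives
\begin{equation}\label{eq:arikan}
E^{(c)}_\alpha(W^m)=\log\sum_y\Pr(y)\,2^{\alpha H_{1/(1+\alpha)}(\pi_y)}.
\end{equation}
Here $y$ ranges over the $m$-tuples of observations of one password bit, and $\pi_y$ is the posterior probability that this bit is $1$. We use~\eqref{eq:arikan} only for the centralized mechanism.

The following lemma supplies the lower bound for both channels.

\begin{lemma}\label{lem:count}
Let $\cA$ be an event of positive probability. Suppose that for each $i$, given $\cA$ and the value of $Y^n_{(i)}$, the password is uniform on some set of $N$ strings. Then, for arbitrary lists,
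\[
\E[G_{\min}^\alpha]\ge c\,\Pr(\cA)N^\alpha,\qquad c:=\tfrac12(2m)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $t=N/(2m)$. For each observation, at most $t$ strings have rank at most $t$. Hence $\Pr(G_i\le t\mid\cA)\le t/N=1/(2m)$ for each $i$. By the union bound, $\Pr(G_{\min}>t\mid\cA)\ge1/2$, and so $\E[G_{\min}^\alpha]\ge\frac12\Pr(\cA)t^\alpha$.
\end{proof}

\section{BEC}\label{sec:bec}

\subsection{Centralized Mechanism}

\begin{theorem}[{\cite[Thm.~1]{SBCM}}]\label{thm:becc}
For $m\ge1$, $\alpha>0$ and $\epsilon\in[0,1]$,
\begin{align*}
E^{(c)}_\alpha(\BEC_\epsilon^m)&=\log(1-\epsilon^m+\epsilon^m2^\alpha)\\
&=\sup_{\lambda\in[0,1]}\big(\alpha\lambda-D(\lambda\|\epsilon^m)\big).
\end{align*}
\end{theorem}

\begin{proof}
With probability $\epsilon^m$ no agent sees a given bit, and $\pi_y=1/2$. Otherwise $\pi_y\in\{0,1\}$. Apply~\eqref{eq:arikan} and then~\eqref{eq:var}.
\end{proof}

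\subsection{Decentralized Mechanism}\label{sec:becd}

We now come to the main theorem.

\begin{theorem}\label{thm:bec}
Let $m,n\ge1$, $\alpha>0$ and $\epsilon\in[0,1]$, and put $B=1-\epsilon+\epsilon2^{\alpha/m}$. Under $\BEC_\epsilon$ side information, sorted lists satisfy
\begin{equation}\label{eq:bec}
\frac{c\,B^{nm}}{(n+1)^m}\le\E[G_{\min}^\alpha]\le B^{nm},
\end{equation}
where $c=\frac12(2m)^{-\alpha}$. The lower bound holds for arbitrary lists. Consequently,
\[
E^{(d)}_\alpha(\BEC_\epsilon^m)=m\log B=\sup_{\lambda\in[0,1]}\big(\alpha\lambda-mD(\lambda\|\epsilon)\big).
\]
\end{theorem}

Since the lower bound holds for all lists, agents who design their lists together before receiving their observations have the same optimal exponent. Shared randomness that is independent of the password and the noise does not help either, as one may condition on it.

\begin{proof}
Let $b_k=\Pr(K_1=k)=\binom nk\epsilon^k(1-\epsilon)^{n-k}$. By the binomial theorem,
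\begin{equation}\label{eq:sum}
\E\big[2^{\alpha K_1/m}\big]=\sum_{k=0}^n b_k2^{\alpha k/m}=B^n.
\end{equation}

\emph{Upper bound.} A sorted list begins with the $2^{K_i}$ strings that agree with $Y^n_{(i)}$, so $G_i\le2^{K_i}$. A minimum is at most a geometric mean, and the $K_i$ are i.i.d. Therefore
\[
\E[G_{\min}^\alpha]\le\E\Big[\prod_{i=1}^m2^{\alpha K_i/m}\Big]=B^{nm}.
\]

\emph{Lower bound.} Let $k$ index a largest of the $n+1$ terms in~\eqref{eq:sum}, and let $\cA=\{K_1=\dots=K_m=k\}$. Then $\Pr(\cA)=b_k^m>0$. The erasure patterns are independent of $X^n$, so given $\cA$ and $Y^n_{(i)}$ the password is uniform on the $2^k$ strings that agree with $Y^n_{(i)}$. Lemma~\ref{lem:count} gives
\[
\E[G_{\min}^\alpha]\ge c\,\big(b_k2^{\alpha k/m}\big)^m\ge c\Big(\frac{B^n}{n+1}\Big)^m.
\]
This proves~\eqref{eq:bec}, so the exponent is $m\log B$. Its variational form is $m$ times~\eqref{eq:var}, with $p=\epsilon$ and $s=\alpha/m$.
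\end{proof}

The comparison of the two mechanisms made in~\cite{SBCM} follows, with the convexity argument used there.

\begin{corollary}\label{cor:bec}
For $0<\epsilon<1$, $0<\alpha\le1$ and every $m\ge1$,
\[
E^{(c)}_\alpha(\BEC_\epsilon^2)\le\alpha\epsilon<E^{(d)}_\alpha(\BEC_\epsilon^m).
\]
\end{corollary}

\begin{proof}
Strict convexity of the exponential gives $B>2^{\alpha\epsilon/m}$, which is the right inequality. For $\alpha\le1$, Jensen's inequality gives $\E[G^\alpha]\le\E[G]^\alpha$, hence $E^{(c)}_\alpha\le\alpha E^{(c)}_1$. By Theorem~\ref{thm:becc} it remains to show $\log(1+\epsilon^2)\le\epsilon$. The two sides agree at $0$ and $1$, and the left side is convex on $[0,1]$, since its second derivative has the sign of $1-\epsilon^2$.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:bec}, the comparison needs a restriction on $\alpha$. For $\epsilon=1/2$ and $\alpha=4$, two centralized agents have exponent $\log4.75$, while eight decentralized agents have exponent $8\log\frac{1+\sqrt2}{2}<\log4.51$.
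\end{remark}

\section{BSC}\label{sec:bsc}

\subsection{Centralized Mechanism}

\begin{theorem}[{cf.\ \cite[Thm.~3]{SBCM}}]\label{thm:bscc}
Let $\alpha>0$ and $\delta\in[0,1/2]$. Put $\eta=2\delta(1-\delta)$ and $h=H_{1/(1+\alpha)}\big(\delta^2/(1-\eta)\big)$. Then
\begin{align*}
&E^{(c)}_\alpha(\BSC_\delta^2)=\log\big(\eta2^\alpha+(1-\eta)2^{\alpha h}\big)\\
&\quad=\sup_{\lambda\in[0,1]}\big(\alpha\lambda h+\alpha(1-\lambda)-D(\lambda\|1-\eta)\big).
\end{align*}
In particular, $E^{(c)}_1(\BSC_\delta^2)=\log(1+4\delta(1-\delta))$.
\end{theorem}

\begin{proof}
The two observations of a bit disagree with probability $\eta$, and then $\pi_y=1/2$. When they agree, they are wrong with probability $\delta^2/(1-\eta)$. Apply~\eqref{eq:arikan}, and then~\eqref{eq:var} with $p=1-\eta$ and $s=\alpha(h-1)$. For $\alpha=1$ we have $2^h=1/(1-\eta)$.
\end{proof}

The statement in~\cite{SBCM} has $D(\lambda\|\eta)$ in place of $D(\lambda\|1-\eta)$. This is a misprint: $\lambda$ is the fraction of agreements, and the printed formula would give $\alpha$ instead of $0$ at $\delta=0$.

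\subsection{Decentralized Mechanism}

The exponent below is \cite[Thm.~4]{SBCM}, where it is noted to be a special case of~\cite{Multi}. The argument of Theorem~\ref{thm:bec} applies, with Hamming spheres in place of subcubes.

\begin{theorem}\label{thm:bsc}
Let $m,n\ge1$, $\alpha>0$ and $\delta\in[0,1/2]$. Put $\beta=m/(m+\alpha)$ and $S=\delta^\beta+(1-\delta)^\beta$. Under $\BSC_\delta$ side information, sorted lists satisfy
\[
\frac{c\,S^{n(m+\alpha)}}{(n+1)^{m+\alpha}}\le\E[G_{\min}^\alpha]\le S^{n(m+\alpha)},
\]
and the lower bound holds for arbitrary lists. Consequently,
\[
E^{(d)}_\alpha(\BSC_\delta^m)=(m+\alpha)\log S=\alpha H_{m/(m+\alpha)}(\delta).
\]
\end{theorem}

\begin{proof}
Let $p_k=\delta^k(1-\delta)^{n-k}$ be the probability of a given noise pattern of weight $k$. By the binomial theorem,
\begin{equation}\label{eq:sum2}
\E\big[p_{K_1}^{\beta-1}\big]=\sum_{k=0}^n\binom nk p_k^\beta=S^n.
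\end{equation}

\emph{Upper bound.} We bound the rank as in \cite[Prop.~4]{Arikan}. The first $G_i$ strings in a sorted list each have posterior probability at least $p_{K_i}$, and the $\beta$-th powers of all posterior probabilities sum to $S^n$. Thus $G_i\le S^np_{K_i}^{-\beta}$. Since $\beta\alpha/m=1-\beta$, taking the geometric mean gives
\[
\E[G_{\min}^\alpha]\le S^{n\alpha}\,\E\Big[\prod_{i=1}^mp_{K_i}^{\beta-1}\Big]=S^{n(m+\alpha)}.
\]

\emph{Lower bound.} Let $k$ index a largest term in~\eqref{eq:sum2}, and let $N=\binom nk$. The event $\cA=\{K_1=\dots=K_m=k\}$ has probability $(Np_k)^m>0$. Given $\cA$ and $Y^n_{(i)}$, the password is uniform on the $N$ strings at Hamming distance $k$ from $Y^n_{(i)}$. Lemma~\ref{lem:count} gives
\[
\E[G_{\min}^\alpha]\ge c\,\big(Np_k^\beta\big)^{m+\alpha}\ge c\Big(\frac{S^n}{n+1}\Big)^{m+\alpha}.\qedhere
\]
\end{proof}

\begin{corollary}
For $0<\delta<1/2$, $0<\alpha\le1$ and every $m\ge1$,
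\[
E^{(c)}_\alpha(\BSC_\delta^2)\le\alpha H(\delta)<E^{(d)}_\alpha(\BSC_\delta^m).
\]
\end{corollary}

\begin{proof}
Write $S=\delta\cdot\delta^{\beta-1}+(1-\delta)(1-\delta)^{\beta-1}$. Strict concavity of the logarithm gives $\log S>(1-\beta)H(\delta)$, which is the right inequality.

As in Corollary~\ref{cor:bec}, the left inequality reduces to the case $\alpha=1$. With $v=(1-2\delta)^2$, it then reads $\log(2-v)\le H(\delta)$, which is stated without proof in~\cite{SBCM}. Expanding the logarithms, for $0\le v\le1$,
\[
\big(H(\delta)-\log(2-v)\big)\ln2=\sum_{j\ge1}d_jv^j,
\]
where $d_j=\frac1j\big(\frac1{2^j}-\frac1{4j-2}\big)$ and the series converges absolutely. Taking $v=1$ shows that $\sum_jd_j=0$. Since $d_j\ge0$ for $j\le3$ and $d_j<0$ for $j\ge4$, we have $d_jv^j\ge d_jv^3$ for every $j$. The series is therefore at least $v^3\sum_jd_j=0$.
\end{proof}

\end{document}
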